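# Finite Sample Analysis of Open-loop Subspace Identification up to the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of subspace identification methods (SIMs) takes the past horizon $p$ to be much smaller than the number of samples $N$. We analyze the range $\beta\log N\le p\le\gamma N/(n_u+n_y)$ for any $\gamma<1$. At its upper end, the first regression step fits a constant fraction of the noise and the estimated Hankel-like matrix is inconsistent. We prove that the canonical variate analysis (CVA) weighting nevertheless recovers $(A,B,C)$ at the rate $N^{-1/2+o(1)}$, uniformly over the whole range and for white or colored inputs. This holds for the MOESP type realization, and for the CVA type realization when the future horizon is logarithmic in $N$. The N4SID and MOESP weightings can instead incur a bias of order $p/N$. The proof rests on a new result for least-squares autoregressions of order proportional to $N$: their overfit is isotropic, and each coefficient converges at nearly the parametric rate.

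## I. Introduction

A user of a SIM must choose a past horizon, a pair of weighting matrices and a realization algorithm. He, Ziemann, Rojas, Qin and Hjalmarsson [1] gave finite sample upper bounds covering the usual choices for $p=\beta\log N$. They observed a sweet spot for $p$ in simulations, and pointed out that upper bounds cannot rank the weightings. They left open which weighting and which realization should be preferred.

We study these questions by letting the horizon grow until the variants separate. The left weighting turns out to decide whether a long horizon destroys consistency.

### A. Related Work

The algorithms considered here are CVA [2], N4SID [3], MOESP [4] and PARSIM [5]. Their asymptotic theory assumes fixed or slowly growing horizons [6]. In that regime, the CVA weighting is optimal for the CVA type realization with white inputs [7], while the left weighting has no first-order effect on the poles of the MOESP type realization [6]. The finite sample results [1], [8] take $p$ logarithmic in $N$. Analyses of the Ho-Kalman algorithm [9], [10] permit longer horizons, but regress on inputs alone and need $N\gtrsim p\log p$. The random matrix results of [11] keep the horizons fixed and let the output dimension grow.

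The algebra behind our main result is known in econometrics. With proportionally many *exogenous* instruments, limited information maximum likelihood is consistent and two-stage least squares is not [12]. That argument conditions on the instruments. In a SIM this is impossible, because the instruments are lags of the very noise being projected. Mikusheva and Sølvsten [13] show that such feedback can make least squares inconsistent when there are proportionally many regressors. Kuersteiner [14] studies the higher-order bias caused by many lagged instruments.

The classical distribution theory of long autoregressions requires $p^3/N\to0$ [15]. For $p\asymp N$, the smallest eigenvalue of the sample covariance tends to zero [16]. Arguments based on a uniform persistence of excitation (PE) bound therefore do not apply.

### B. Contributions

(1) We analyze least-squares autoregressions up to any fixed fraction of the interpolation threshold. Every fixed linear functional of the coefficients has error $N^{-1/2+o(1)}$, and the overfitted part of the future innovations has a nearly scalar covariance (Theorem 1).

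(2) We prove that the CVA weighting has error $N^{-1/2+o(1)}$ at all these horizons, without regularization or bias correction. We also compute the leading bias that separates the two realizations (Theorems 2–4).

(3) We prove lower bounds for other weightings, including inconsistency of the N4SID and MOESP weightings on the benchmark of [1] (Theorem 5).

To our knowledge, these are the first consistency results for SIMs with $p\asymp N$.

### C. Structure

Section II states the problem and Section III recalls the algorithms. Section IV treats the regression step, and Section V the remaining steps. Sections VI and VII discuss the results. Proofs are in the Appendices.

### D. Notations

(1) $\|\cdot\|$ is the spectral norm and $|\cdot|$ the Euclidean norm. For matrices with $N$ columns, $\langle F,F'\rangle=FF'^\top/N$ and $\|F\|_N=\|F\|/\sqrt N$. For a signal $a$, put $[a]_i=[a_{1+i}\ \cdots\ a_{N+i}]$.

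(2) The constants $c,\bar c>0$, and those hidden in $\lesssim$ and $\asymp$, do not depend on $N$ or on the horizons, unless $f$ is declared fixed. We take $N$ sufficiently large.

(3) An event holds *with overwhelming probability* (w.o.p.) if, for every $a>0$, it has probability at least $1-N^{-a}$ when $N\ge N_0(a)$, uniformly in the horizons. We write $F=O_*(\varphi)$ if, for every $\varepsilon>0$, $\|F\|\le N^\varepsilon\varphi$ w.o.p.

(4) $F\approx F'$ means $F-F'=O_*(N^{-1/2})$, measured in $\|\cdot\|_N$ for matrices with $N$ columns.

## II. Problem Formulation

### A. Models and Assumptions

We consider the innovations model
$$x_{k+1}=Ax_k+Bu_k+K\Sigma_e^{1/2}e_k,\qquad y_k=Cx_k+\Sigma_e^{1/2}e_k,$$
with known order $n_x$ and $\Sigma_e\succ0$. Put $A_K=A-KC$ and $d=n_u+n_y$.

**Assumption 1.**

1. $A$ and $A_K$ are Schur stable, $(A,[B\ K])$ is controllable and $(A,C)$ is observable.
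2. $u_k=\sum_{j\ge0}\Phi_jr_{k-j}$, where the filter $\Phi$ and its causal inverse have exponentially decaying coefficients.
3. The vectors $w_k=(e_k;r_k)$ are i.i.d. $\mathcal N(0,I_d)$, and all signals are stationary.

This covers white inputs and all rational input spectra that are positive definite on the unit circle.

**Assumption 2.** For a fixed $\gamma<1$ and a sufficiently large $\beta$, depending on the system and on $\Phi$,
$$\beta\log N\le p\le\gamma N/d,\qquad n_x<f\le(\log N)^2 .$$

The condition $\gamma<1$ cannot be dropped, since for $dp\ge N$ the regression on the past interpolates the data.

### B. Problem Formulation

**Problem 1.** Which weightings and realizations estimate $\theta=(A,B,C)$, up to similarity, at nearly the rate $N^{-1/2}$ for all past horizons in Assumption 2? How large is the error of the others?

## III. A Recap of Subspace Identification Methods

Let $z_k=(y_k;u_k)$. The matrix $Z_p$ stacks $[z]_{-1},\dots,[z]_{-p}$, and $Z_p^+$ stacks $[z]_0,\dots,[z]_{1-p}$. The matrices $Y_f,U_f,E_f,R_f,V_f$ stack the blocks $0,\dots,f-1$ of $y,u,e,r,w$, respectively. With $X=[x]_0$,
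$$Y_f=\Gamma_fX+G_fU_f+H_fE_f,\qquad X=L_pZ_p+A_K^p[x]_{-p}.\tag{1}$$
Here $\Gamma_f$ stacks $C,\dots,CA^{f-1}$, and $L_p$ has blocks $A_K^{j-1}[K\ B]$. The lower triangular block Toeplitz matrices $G_f$ and $H_f$ contain the impulse responses from $u$ and $e$. Put $\Omega=H_fH_f^\top$. Let $\Pi$ and $\Pi_U$ be the projectors onto the row spaces of $Z_p$ and $U_f$.

### A. Step 1: Regression

The projection method regresses $Y_f$ on $Z_p$ and $U_f$. PARSIM regresses each $[y]_i$ on $Z_p$ and $[u]_0,\dots,[u]_i$. In either case, the coefficient of $Z_p$ is an estimate $\hat{\mathcal H}$ of $\mathcal H=\Gamma_fL_p$. All our results hold for both methods.

### B. Step 2: Weighted SVD

The columns of $W_1\hat\Gamma_f$ span the $n_x$ leading left singular vectors of $W_1\hat{\mathcal H}W_2$, and
$$\hat L_p=(\hat\Gamma_f^\top W_1^2\hat\Gamma_f)^{-1}\hat\Gamma_f^\top W_1^2\hat{\mathcal H}.\tag{2}$$
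The *CVA weighting* is $W_1=\langle Y_f\Pi_U^\perp,Y_f\rangle^{-1/2}$, whereas N4SID and MOESP use $W_1=I$. Throughout, $W_2$ is any of the three data-dependent choices in [1, Table I]:
$$\langle Z_p,Z_p\rangle^{1/2},\qquad\langle Z_p\Pi_U^\perp,Z_p\rangle^{1/2},\qquad\langle Z_p\Pi_U^\perp,Z_p\rangle\langle Z_p,Z_p\rangle^{-1/2}.\tag{3}$$

### C. Step 3: Realization

The *MOESP type* realization takes $\hat C$ to be the first block row of $\hat\Gamma_f$. It obtains $\hat A$ from the shift equation of $\hat\Gamma_f$ by least squares, and takes $\hat B$ to be the block of $\hat L_p$ multiplying $[u]_{-1}$.

The *CVA type* realization forms $\hat X=\hat L_pZ_p$ and $\hat X^+=\hat L_pZ_p^+$. It regresses $[y]_0$ on $\hat X$ to obtain $\hat C$, and $\hat X^+$ on $\hat X$ and $[u]_0$ to obtain $[\hat A\ \hat B]$.

### D. Roadmap Ahead

When $p\asymp N$, the error $\hat{\mathcal H}-\mathcal H$ is not small, so we cannot perturb around $\mathcal H$. We first determine the geometry of this error, and then follow it through Steps 2 and 3.

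## IV. Finite Sample Analysis of Long ARX Models

For $i\ge0$, write $[w]_i\Pi=b_iZ_p$. Future innovations are independent of the past, so $b_i$ is pure estimation error. In particular, $b_0$ gives the error of a least-squares autoregression of $z$, up to a fixed left factor and a negligible truncation term.

**Theorem 1.** *Let Assumption 1 hold, with $\frac12\beta\log N\le p\le\gamma N/d$ and $1\le f\le(\log N)^3$. There is a deterministic number $\omega=\omega(N,p,d)$, independent of the system, satisfying*
$$cp/N\le\omega\le1-c,\qquad\omega=O_*(p/N),$$
*for which the following hold when $0\le i<f$.*

1. *$\|Z_p\|_N$ and $\langle Z_p,Z_p\rangle^{-1}$ are $O_*(1)$, and $b_iv\approx0$ for each deterministic unit vector $v$.*
2. *$\langle V_f\Pi,V_f\Pi\rangle=\omega I+O_*(\sqrt p/N)$.*
3. *$b_iZ_p^+\approx[w]_{i+1}\Pi$.*

*Proof.* See Appendices A–C.

The regression thus fits the same fraction $\omega$ of every future innovation, and the fitted parts are nearly orthogonal. Put $\eta_i=[e]_i\Pi$. Let $\eta$ stack $\eta_0,\dots,\eta_{f-1}$, and let $\eta^+$ stack $\eta_1,\dots,\eta_f$. Assumptions 1 and 2 are in force from now on.

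**Lemma 1.** *We have*
$$\hat{\mathcal H}Z_p\approx\Gamma_fX+H_f\eta,\qquad\hat{\mathcal H}Z_p^+\approx\Gamma_f[x]_1+H_f\eta^+ .$$
*The block column of $\hat{\mathcal H}$ multiplying $[u]_{-1}$ is $\approx\Gamma_fB$.*

*Proof.* See Appendix D.

## V. Robustness of the Realization to Overfitting

### A. Weighted Singular Value Decomposition

Let $P_u$ be the conditional covariance of $x_k$ given $u_k,\dots,u_{k+f-1}$, and put $\mathcal T=\Gamma_fP_u\Gamma_f^\top+\Omega$. Let $\varrho_1^2\ge\varrho_2^2\ge\cdots$ be the eigenvalues of $\mathcal T^{-1}\Gamma_fP_u\Gamma_f^\top$. Exactly $n_x$ of them are nonzero.

**Theorem 2.** *With the CVA weighting, w.o.p. the state basis can be chosen so that $\Gamma_f^\dagger\hat\Gamma_f=I$, and then $\hat\Gamma_f\approx\Gamma_f$. For the second choice in (3), moreover,*
$$\sigma_i^2(W_1\hat{\mathcal H}W_2)\approx\omega+(1-\omega)\varrho_i^2,\qquad1\le i\le fn_y .$$

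*Proof.* See Appendix D.

### B. Bounds on System Matrices

In this subsection we use the CVA weighting and the basis of Theorem 2.

**Theorem 3 (MOESP type realization).** *For all $\varepsilon,a>0$ there is $N_0$ with the following property. If $N\ge N_0$, then with probability at least $1-N^{-a}$,*
$$\max\{\|\hat A-A\|,\|\hat B-B\|,\|\hat C-C\|\}\le N^{-1/2+\varepsilon}$$
*simultaneously for all horizons in Assumption 2. If $f$ is fixed and $p_0=\lceil\beta\log N\rceil$, the estimates for the horizons $p$ and $p_0$ satisfy*
$$\hat\theta_p-\hat\theta_{p_0}=O_*(\sqrt p/N).\tag{4}$$

*Proof.* See Appendix E.

Put $O_i=\Sigma_e^{-1/2}CA_K^i$ and $Q=\sum_{i<f}O_i^\top O_i$. Let $\Sigma_{xu}$ be the covariance of $(x_k;u_k)$.

**Theorem 4 (CVA type realization).** *We have $\hat C\approx C$ and*
$$[\hat A-A\ \ \hat B-B]\approx-\omega\,[\,Q^{-1}O_{f-1}^\top O_fQ^{-1}\ \ 0\,]\big(\Sigma_{xu}+\omega\,\mathrm{diag}(Q^{-1},0)\big)^{-1}.$$
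*The right side has norm $\lesssim\omega\|A_K^{f-1}\|^2$. In particular, $\hat\theta\approx\theta$ if $f\ge\beta\log N$.*

*Proof.* See Appendix E.

### C. Other Weightings

**Theorem 5.** *Fix $f$ and a deterministic $W_1\succ0$. Let $\mathcal P$ and $\hat{\mathcal P}$ be the orthogonal projectors onto the ranges of $W_1\Gamma_f$ and $W_1\hat\Gamma_f$.*

1. *With $\Delta_W=\|(I-\mathcal P)W_1\Omega W_1\mathcal P\|$,*
$$\|\hat{\mathcal P}-\mathcal P\|\ge c\,\Delta_W\,p/N-O_*(N^{-1/2}).$$
2. *If $n_x=n_y=1$, $C=1$, $0<A<K$ and $W_1=I$, then both realizations satisfy*
$$\hat A-A\ge c\,p/N-O_*(N^{-1/2}).$$

*Proof.* See Appendix E.

## VI. Discussions

### A. What the Long Horizon Reveals

*1) Weighting matrices.* We have $\Delta_W=0$ exactly when $W_1^2\Gamma_f$ and $\Omega^{-1}\Gamma_f$ have the same range. This is Kruskal's condition [17] for weighted and generalized least squares to coincide. A fixed weighting can therefore recover the range of $\Gamma_f$ for $p\asymp N$ only if it acts on $\Gamma_f$ as the CVA weighting does. This applies even to the MOESP type realization, whose poles are classically insensitive to $W_1$.

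*2) The sweet spot.* Let $f$ be fixed. By (4), the CVA weighting with the MOESP type realization has the same first-order distribution for all $p$ between $\beta\log N$ and $N^{1-\varepsilon}$. The benchmark of [1] has $A=0.7$ and $K=1.2$, so Theorem 5 applies to it. There the N4SID and MOESP weightings lose the parametric rate once $p\ge N^{1/2+\varepsilon}$, and are inconsistent for $p\asymp N$.

*3) The robustness condition.* The analysis in [1] requires
$$\|W_1(\hat{\mathcal H}-\mathcal H)W_2\|\big/\sigma_{n_x}(W_1\mathcal HW_2)\le1/4 .$$
For the CVA weighting and the second choice in (3), the calculation in Appendix D shows that the square of this ratio is $\approx\omega/\varrho_{n_x}^2$. The condition can thus fail by an arbitrarily large factor while Theorem 3 still holds.

*4) The two realizations.* For fixed $f$ and $p\asymp N$, the CVA type realization is inconsistent unless $O_{f-1}^\top O_f=0$, so the MOESP type is preferable. For $f\ge\beta\log N$, both are consistent. The estimated states then still contain noise of constant size, but its contributions to the normal equations cancel.

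### B. Limitations

The bounds lose a factor $N^\varepsilon$, and we do not make $N_0$ explicit. We do not obtain a limit distribution for $p\asymp N$. The proof uses Gaussianity and does not cover $W_2=I$. As in [1], we do not estimate $K$.

## VII. Conclusion

With the CVA weighting, subspace identification recovers $(A,B,C)$ at nearly the parametric rate until the regression is close to interpolating the data. The other standard left weighting fails already for a first-order system. The reason is that overfitting adds a multiple of the future noise covariance to the matrix being decomposed, and the CVA weighting is insensitive to exactly this perturbation.

## Appendix A. A Weighted Excitation Inequality

### A. Circular Embedding

Let $\gamma'=(1+\gamma)/2$, $m\ge2$ and $dm\le\gamma'N$. Put $M=N+m$ and $D=d+1$. Then
$$Dm\le(1-\kappa)M,\qquad\kappa=(1-\gamma')/2.\tag{A.1}$$

Take $w_{2-m},\dots,w_{N+1}$ and append a channel equal to $\sqrt M$ at time $N+1$ and zero elsewhere. Extend this signal with period $M$, and use its lags $0,\dots,m-1$ as regressors over one period. The lags of the extra channel are dummy variables for the times $N+1,\dots,M$. Including them in a regression deletes those times, and leaves the ordinary regression over the times $1,\dots,N$.

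Put $\zeta_s=e^{2\pi\mathrm is/M}$. With time origin $N+1$, the unitary Fourier transform of the extended signal is a row vector $\rho_s=(\xi_s,1)$, where $\xi_s\in\mathbb C^d$. Identify $g\in\mathbb C^{Dm}$ with the polynomial $g(\lambda)=\mathcal E(\lambda)g$, where $\mathcal E(\lambda)=[I\ \lambda I\ \cdots\ \lambda^{m-1}I]$. Sums over $s$ run over one period unless stated otherwise. Define
$$g^*\mathcal Gg=\frac1M\sum_s|\rho_sg(\zeta_s)|^2+M^{-10}|g|^2,\qquad\mathcal R=\mathcal G^{-1}.$$
Thus $\mathcal G$ is the block Toeplitz Gram matrix of the regressors, plus a ridge used only in the proof. The ridge makes all moments polynomially bounded, so $O_*$ bounds also hold in every $L^q$.

We also need complex data. For $\tau\in[0,1]$, replace $w$ by
$$\sqrt{(1+\tau)/2}\;w+\mathrm i\sqrt{(1-\tau)/2}\;w',$$
where $w'$ is an independent copy. The actual data correspond to $\tau=1$. For every $\tau$, distinct classes $\{\xi_s,\xi_{-s}\}$ are independent. For $\tau=0$, the $\xi_s$ are i.i.d. circular Gaussian vectors. All estimates on $\mathcal G$ and $\mathcal R$ below are uniform in $\tau$.

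### B. The Inequality

The next lemma replaces the PE condition. Its use of good windows follows the idea of multiscale analysis [18].

**Lemma 2.** *There are random $M$-periodic weights $\Lambda_s\ge1$ such that, for each $\varepsilon>0$, the following hold w.o.p.*

1. *$\max_s\Lambda_s\le M^\varepsilon$.*
2. *The averages of $\Lambda_s$ and $|\rho_s|^2$ over every interval of at least $M^\varepsilon$ integers are $\lesssim1$.*
3. *$\sum_s|g(\zeta_s)|^2/\Lambda_s\lesssim\sum_s|\rho_sg(\zeta_s)|^2$ for all $g\in\mathbb C^{Dm}$.*

By Parseval's identity, $\mathcal G$ and $\mathcal R$ are therefore $O_*(1)$, and the ridge changes $\mathcal R$ by $O_*(M^{-10})$. The Cauchy–Schwarz inequality also gives
$$k^*\mathcal Rk=\sup_g\frac{|k^*g|^2}{g^*\mathcal Gg}\lesssim\frac1M\sum_s\Lambda_s|k(\zeta_s)|^2.\tag{A.2}$$

*Proof. Step 1 (One window).* Let $\mathcal I$ consist of $L\le M/2$ consecutive integers, where $L$ is a large multiple of $D$. Put $\mu_s=e^{2\pi\mathrm is/L}$. Call $\mathcal I$ *good* if $\sum_{\mathcal I}|\rho_s|^2\le\bar cL$ and every $\mathbb C^D$-valued polynomial $\phi$ of degree at most $L/D-2\sqrt L$ satisfies
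$$\sum_{\mathcal I}|\phi(\mu_s)|^2\le e^{\bar c\sqrt L\log L}\sum_{\mathcal I}|\rho_s\phi(\mu_s)|^2.\tag{A.3}$$
We claim that $\mathcal I$ is good with probability at least $1-2e^{-L}$. The first condition fails with probability at most $e^{-L}$ by a Gaussian tail bound.

Let $\mathcal B$ be the $L\times L$ matrix of the map $\phi\mapsto(\sqrt{D/L}\,\rho_s\phi(\mu_s))_{s\in\mathcal I}$ on polynomials of degree less than $L/D$. Its determinant is linear in each $\rho_s$. If $\rho_s$ is replaced by the coordinate vector with index $s\bmod D$, then $\mathcal B$ becomes unitary. Hence one coefficient of this multilinear form has modulus one.

Group the indices into classes $\{s,-s\}$ modulo $M$. Each class enters through the entries of $\rho_s$ or of $\rho_s\otimes\rho_{-s}$. These entries are linearly independent in $L^2$. This includes the case $\tau=1$, where the entries of $\rho_s\otimes\rho_{-s}$ are $1,\xi_a,\bar\xi_b,\xi_a\bar\xi_b$. By compactness, the independence is uniform in $\tau$.

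By fact (T2) of Appendix F, a combination of these entries with coefficient vector $v$ has negative moment of order $1/4$ at most $\bar c|v|^{-1/4}$. Integrating one class at a time gives $\mathbb E|\det\mathcal B|^{-1/4}\le\bar c^L$. By Markov's inequality, $|\det\mathcal B|\ge e^{-\bar cL}$ with probability at least $1-e^{-L}$, after enlarging $\bar c$.

Since $\|\mathcal B\|_F^2=\sum_{\mathcal I}|\rho_s|^2\lesssim L$, the product of any subset of the singular values is at most $e^{\bar cL}$. With $n=\lceil\sqrt L\rceil$, the $n$th smallest singular value is therefore at least $e^{-\bar c\sqrt L}$.

Given $\phi\ne0$ as in (A.3), the products $q\phi$ with scalar polynomials $q$ of degree less than $n$ form an $n$-dimensional space. So some $q\ne0$ satisfies
$$e^{-\bar c\sqrt L}|q\phi|\le|\mathcal B(q\phi)|\le\|q\|_\infty|\mathcal B\phi|,$$
where $\|q\|_\infty$ is the maximum on the unit circle. Synthetic division gives $|(\lambda-a)\phi|\ge\max(1,|a|)\,|\phi|/L$ in coefficient norm. Factoring $q$ then gives $|q\phi|\ge(2L)^{-n}\|q\|_\infty|\phi|$. This proves (A.3).

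*Step 2 (Localization).* Put $F_s=|g(\zeta_s)|^2$, $F'_s=|\rho_sg(\zeta_s)|^2$ and $\nu_s=(1+|s|)^{-4}$ for $s\in\mathbb Z$. Suppose that the window $\mathcal I$ of length $L$ centered at $s$ is good. With $a=\pi\kappa/(4D)$ and $l=\lfloor aL/9\rfloor$, define
$$\chi(t)=\Big(\frac{\sin(at/l)}{at/l}\Big)^{l},\qquad g_\chi(t)=\chi(t-s)\,g(e^{2\pi\mathrm it/M}),\qquad t\in\mathbb R .$$
The spectrum of $g_\chi$ lies in $[-a,2\pi m/M+a]$. By Poisson summation, its $L$-periodization is a unimodular function times $\phi(e^{2\pi\mathrm it/L})$. By (A.1), $\deg\phi\le(1-3\kappa/4)L/D$, so (A.3) applies for large $L$.

On $\mathcal I$, the periodization differs from $g_\chi$ by at most $T=\sum_{t\in\mathbb Z\setminus\mathcal I}|g_\chi(t)|$ in $\ell^1$ norm. Hence
$$F_s\le e^{\bar c\sqrt L\log L}\Big(\sum_{t\in\mathcal I}F'_t+T^2\Big).$$
For $|t|\ge L/3$ we have $|\chi(t)|\le(L/(9|t|))^l\lesssim e^{-cL}\nu_t$, so $T^2\lesssim e^{-2cL}(\nu*F)_s$. For $L$ above a constant $L_0$, it follows that
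$$F_s\le e^{L^{2/3}}(\nu*F')_s+e^{-cL}(\nu*F)_s.\tag{A.4}$$

*Step 3 (The weights).* Let $L_1\asymp(\log M)^{5/4}$ be a multiple of $D$. Let $L_s$ be the least multiple of $D$ in $[L_0,L_1]$ whose window at $s$ is good, and set $L_s=L_1$ if there is none. W.o.p. every $s$ has a good window.

Put $\alpha_s=\exp(L_s^{2/3})$. Then $\alpha_s\le M^{o(1)}$, and $\mathbb E\alpha_s\lesssim1$ by Step 1. Each $\alpha_s$ depends only on the $\rho_t$ with $|t-s|\le L_1$, so one period splits into $O(L_1)$ families of independent variables. Hoeffding's inequality, applied to each family, shows that $\alpha_s$ has the averaging property 2. Gaussian tail bounds give the same for $|\rho_s|^2$.

Since $\nu*\nu\lesssim\nu$, we can iterate (A.4) when $L_0$ is large. This gives $F\lesssim\nu*(\alpha\cdot(\nu*F'))$. Define $\Lambda_s=\sum_{j\in\mathbb Z}(1+|s-j|)^{-2}\alpha_j$, which inherits properties 1 and 2. The inequality $\nu_{s-j}\nu_{j-t}\le(1+|s-j|)^{-2}(1+|s-t|)^{-2}$ yields
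$$F_s\lesssim\Lambda_s\sum_{t\in\mathbb Z}(1+|s-t|)^{-2}F'_t .$$
Dividing by $\Lambda_s$ and summing over one period proves property 3. ∎

## Appendix B. The Fitted Filters Have No Large Peaks

Let $\mathsf a$ and $\mathsf b$ be the first and last block columns of $\mathcal R$, multiplied on the right by $\mathcal R_{00}^{-1/2}$ and $\mathcal R_{m-1,m-1}^{-1/2}$, respectively. The leading and trailing principal submatrices of $\mathcal G$ with $m-1$ blocks equal the same matrix $\mathcal G'$. Block inversion gives
$$\mathcal R=\mathsf{aa}^*+\mathrm{diag}(0,\mathcal G'^{-1})=\mathsf{bb}^*+\mathrm{diag}(\mathcal G'^{-1},0).\tag{B.1}$$
Put $\mathcal K(\lambda,\mu)=\mathcal E(\lambda)\mathcal R\mathcal E(\mu)^*$, $\psi(\lambda)=[\mathsf a(\lambda)\ \ \lambda\mathsf b(\lambda)]$ and $J=\mathrm{diag}(I_D,-I_D)$. Then (B.1) gives the Christoffel–Darboux formula [19]
$$(1-\lambda\bar\mu)\,\mathcal K(\lambda,\mu)=\psi(\lambda)J\psi(\mu)^*.\tag{B.2}$$
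Define
$$n_s=\|\psi(\zeta_s)\|^2,\qquad\vartheta_s=\|\mathcal K(\zeta_s,\zeta_{-s})\|/M,\qquad S(h)=\max_{|\lambda|\le1-h}\|\mathcal K(\lambda,0)\|.$$
By (B.2),
$$\vartheta_s\le\min\Big\{\|\mathcal R\|,\ \frac{\max_tn_t}{M|1-\zeta_s^2|}\Big\}.\tag{B.3}$$

### A. Comparison with Circular Data

Write $\mathbb E_0$ for expectation at $\tau=0$.

**Lemma 3.** *The matrix $\mathbb E_0\mathcal R$ is diagonal, with blocks $\mathrm{diag}(\pi_jI_d,\pi_j')$. Let $v,v'$ be deterministic vectors of norm at most $M$, and put $g=\mathcal Rv$ and $g'=\mathcal Rv'$. Suppose that*
$$\Sigma_1=\frac1M\Big(\sum_s|g(\zeta_s)|^2|g'(\zeta_s)|^2\Big)^{1/2},\qquad\Sigma_2=\frac1M\sum_s\vartheta_s|g(\zeta_s)||g'(\zeta_{-s})|$$
*are $O_*(\varphi)$ uniformly in $\tau$, where $\varphi\ge M^{-2}$ is deterministic. Then $v^*(\mathcal R-\mathbb E_0\mathcal R)v'=O_*(\varphi)$.*

*Proof.* At $\tau=0$, the law is invariant under $\rho_s\mapsto\rho_{s+1}$. This multiplies the block $\mathcal R_{ij}$ by $\zeta_1^{i-j}$, so the off-diagonal blocks have mean zero. Invariance under $\xi_s\mapsto\xi_sU$ for unitary $U$ gives the form of the diagonal blocks.

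Let $T=v^*\mathcal Rv'$. In Wirtinger derivatives,
$$\frac{\partial T}{\partial\xi_{s,a}}=-\frac1M\,\overline{\rho_sg(\zeta_s)}\;g'_a(\zeta_s),$$
and similarly for $\bar\xi_{s,a}$. Since $\max_s|\rho_s|=O_*(1)$, the gradient of $T$ is $O_*(1)\Sigma_1$. Fact (T3) gives $T-\mathbb ET=O_*(\varphi)$.

The only second moments that depend on $\tau$ are $\mathbb E\,\xi_{s,a}\xi_{-s,a}=\tau$ and their conjugates. Gaussian integration by parts gives
$$\frac{\mathrm d}{\mathrm d\tau}\mathbb ET=\frac12\sum_{s,a}\mathbb E\Big[\frac{\partial^2T}{\partial\xi_{s,a}\partial\xi_{-s,a}}+\frac{\partial^2T}{\partial\bar\xi_{s,a}\partial\bar\xi_{-s,a}}\Big].$$
The matrix $\mathcal G$ is affine in $\xi$ for fixed $\bar\xi$, and conversely. Each second derivative is thus a sum of two terms of the form $g^*(\partial\mathcal G)\mathcal R(\partial'\mathcal G)g'$. These are bounded by $M^{-1}|\rho_s||\rho_{-s}|\vartheta_s|g(\zeta_{\pm s})||g'(\zeta_{\mp s})|$. Their total is $O_*(1)\Sigma_2$, and integrating in $\tau$ finishes the proof. ∎

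### B. A Contraction Between Scales

Fix $\varepsilon\in(0,1)$ and put $h_0=M^{\varepsilon/2-1}$.

**Lemma 4.** *Let $m\ge M^{1-\varepsilon/4}$. There is $c_0\in(0,1)$ such that w.o.p., for all $h_0\le h'\le h\le1$ and $|\mu|=1$,*
$$\|\psi((1-h)\mu)\|\lesssim S(h),\qquad S(h')^2\lesssim(h/h')^{1-c_0}S(h)^2,\tag{B.4}$$
$$\sum_{s:\,|\zeta_s-\mu|\le h'}n_s\lesssim\|\mathcal R\|\,Mh\,(h'/h)^{c_0}S(h)^2.\tag{B.5}$$

*Proof. Step 1 (Conditioning at coarse scales).* All interior points below satisfy $1-|\lambda|\ge h_0$, so $|\lambda|^m=o(1)$. Put $k_\lambda=\sqrt{1-|\lambda|^2}\,\mathcal E(\lambda)^*$. Then $\|k_\lambda(\zeta_s)\|^2$ is at most four times the Poisson kernel at $\lambda$. Property 2 of Lemma 2 and (A.2) show that $k_\lambda^*\mathcal Rk_\lambda$ and $k_\lambda^*\mathcal Gk_\lambda$ are bounded.

Write $\lambda_r=\mu\tanh r$. We have $k_{\lambda_r}^*k_{\lambda_{r'}}=(1+o(1))I/\cosh(r-r')$. Hence $k=k_{\lambda_r}v+k_{\lambda_{r+1}}v'$ satisfies $|k|^2\asymp|v|^2+|v'|^2$. Using $k^*\mathcal Rk\ge|k|^4/k^*\mathcal Gk$, we obtain
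$$k^*\mathcal Rk\asymp|v|^2+|v'|^2 .$$
The same argument for a single kernel shows that $\mathcal Q(\lambda)=k_\lambda^*\mathcal Rk_\lambda$ is bounded above and below. The display also shows that the correlation
$$\varrho(r,r')=\|\mathcal K(\lambda_r,\lambda_r)^{-1/2}\mathcal K(\lambda_r,\lambda_{r'})\mathcal K(\lambda_{r'},\lambda_{r'})^{-1/2}\|,$$
which is always at most one, is at most $1-c$ when $|r-r'|=1$.

*Step 2 (Contraction).* By (B.2), the rows of $\tilde\psi=\mathcal Q^{-1/2}\psi$ are $J$-orthonormal. Complete them to a $2D\times2D$ matrix $\Theta(\lambda)$ with $\Theta J\Theta^*=J$. We have $\mathcal K(\lambda,0)=\mathsf a(\lambda)\mathcal Q(0)^{1/2}$, so fact (T4) gives
$$\|\psi(\lambda)\|\lesssim\|\Theta(\lambda)\|\asymp\|\mathcal K(\lambda,0)\|.$$
The upper left block of $\Theta(\lambda_{r'})\Theta(\lambda_r)^{-1}$ is $\tilde\psi(\lambda_{r'})J\tilde\psi(\lambda_r)^*$. By (T4) and (B.2),
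$$\cosh\log\|\Theta(\lambda_{r'})\Theta(\lambda_r)^{-1}\|=\cosh(r'-r)\,\varrho(r,r').$$
The matrix norm on the left is therefore at most $e^{|r'-r|}$ in general, and at most $e^{1-c_0}$ for a unit step. Multiplying along the ray and using $1-\tanh r\asymp e^{-2r}$ proves (B.4).

*Step 3 (Boundary values).* Let $\lambda=(1-h')\mu$, and write $\psi(\zeta_s)\Theta(\lambda)^{-1}=[\psi'_s\ \ \psi''_s]$. By (B.2), $\psi(\zeta_s)J\psi(\zeta_s)^*=0$. Hence $\psi'_s\psi_s'^*=\psi''_s\psi_s''^*$ and $n_s\le2\|\psi'_s\|^2\|\Theta(\lambda)\|^2$. Moreover,
$$\psi'_s=\frac{1-\zeta_s\bar\lambda}{\sqrt{1-|\lambda|^2}}\;\mathcal K(\zeta_s,\lambda)\mathcal K(\lambda,\lambda)^{-1/2}.$$
On the arc in (B.5), the scalar factor has squared modulus at most $4h'$. By Parseval's identity,
$$\sum_s\|\mathcal K(\zeta_s,\lambda)\mathcal K(\lambda,\lambda)^{-1/2}\|_F^2\le MD\|\mathcal R\|.$$
The sum in (B.5) is therefore $\lesssim\|\mathcal R\|Mh'S(h')^2$. Now apply (B.4). ∎

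### C. Induction on Scales

The next argument is modeled on proofs of local laws for random matrices [20]. The gain $c_0$ from Lemma 4 is what closes the induction.

**Lemma 5.** *For all $m\ge2$ with $dm\le\gamma'N$, we have $\max_sn_s=O_*(1)$.*

*Proof.* It suffices to prove the bound $O_*(M^\varepsilon)$ for each $\varepsilon\in(0,1)$.

Suppose first that $m<M^{1-\varepsilon/4}$. Let $\mathcal G_j$ denote the Toeplitz blocks of $\mathcal G$. At each point of the unit circle, $\sum_{|j|<m}\mathcal G_j\lambda^j$ is an average of $\rho_s^*\rho_s$ against the Dirichlet kernel, apart from the ridge. It has mean $I$ and entrywise variance $\lesssim m/M$. By (T1) and a grid, it equals $I+O_*(M^{-\varepsilon/8})$ uniformly on the circle.

Truncating a Fourier series to $m$ terms has norm $\lesssim\log m$ in the supremum norm. So $\mathcal G-I$ has norm at most $1/2$ on polynomials in that norm, w.o.p. A Neumann series then bounds the columns of $\mathcal R$ on the circle, and hence bounds $\psi$.

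Now let $m\ge M^{1-\varepsilon/4}$. Put $c_1=c_0\varepsilon/2$ and $\delta=c_0c_1/10$. We claim that, for $M^{\varepsilon-1}\le h\le1$,
$$S(h)=O_*(M^\delta)\quad\Longrightarrow\quad S(h)=O_*(1).\tag{B.6}$$
Assume the left side and fix $\lambda$ with $|\lambda|=1-h$. Taking $h'=hM^{-\varepsilon/2}$ in (B.5) gives
$$\max_sn_s=O_*(M^{2\delta-c_1}Mh).$$
Applying (B.5) on arcs of length $h$ gives
$$\frac1M\sum_s\frac{n_s}{|\zeta_s-\lambda|^2}=O_*\Big(\frac{M^{2\delta}}h\Big),\qquad\frac1M\sum_s\frac{n_s+n_{-s}}{|\zeta_s-\lambda|}=O_*(M^{2\delta}).$$

Apply Lemma 3 to an entry of $\mathcal K(\lambda,0)$. By (B.2) and (B.4),
$$|g(\zeta_s)|\lesssim S(h)\sqrt{n_s}/|\zeta_s-\lambda|,\qquad|g'(\zeta_s)|\lesssim\sqrt{n_s}.$$
It follows that $\Sigma_1^2=O_*(M^{6\delta-c_1})$ and
$$\Sigma_2\lesssim\frac{S(h)}M\sum_s\vartheta_s\frac{n_s+n_{-s}}{|\zeta_s-\lambda|}.$$

Split this sum at distance $hM^{-c_1/2}$ from $\pm1$. Outside the two arcs, (B.3) gives $\vartheta_s=O_*(M^{2\delta-c_1/2})$, so the contribution is $O_*(M^{5\delta-c_1/2})$. Inside them, use $\vartheta_s=O_*(1)$, $|\zeta_s-\lambda|\ge h$ and (B.5). That contribution is $O_*(M^{3\delta-c_0c_1/2})$.

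All these exponents are nonpositive, so Lemma 3 gives $\mathcal K(\lambda,0)=\mathbb E_0\mathcal R_{00}+O_*(1)=O_*(1)$. A grid of $M^2$ points on the circle $|\lambda|=1-h$ proves (B.6).

Start from $S(1)\lesssim1$. By (B.4), decreasing $h$ by a factor of at most $M^\delta$ turns the conclusion of (B.6) into its hypothesis at the new scale. After at most $\lceil1/\delta\rceil$ steps we reach $h=M^{\varepsilon-1}$. There (B.5) gives $\max_sn_s=O_*(M^\varepsilon)$. ∎

## Appendix C. Proof of Theorem 1

*Step 1 (Entries of $\mathcal R$).* Take $m=q+f$, where $q\ge1$ and $dm\le\gamma'N$. Let $g_j$ be the $j$th block column of $\mathcal R$. By (B.1),
$$g_j(\lambda)=\mathsf a(\lambda)\mathsf a_j^*+\lambda g_{j-1}(\lambda)-\lambda\mathsf b(\lambda)\mathsf b_{j-1}^*,$$
where terms with index $-1$ vanish. Lemma 5 therefore gives $\max_s\|g_j(\zeta_s)\|=O_*(1)$ for $j<f$. With (B.3), it also gives $\sum_s\vartheta_s=O_*(1)$.

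Let $v$ be a deterministic unit vector and $v'$ a coordinate vector at a lag below $f$. In Lemma 3, Parseval's identity gives $\Sigma_1=O_*(M^{-1/2})$. The bound $|g(\zeta_s)|\le\sqrt m\,\|\mathcal R\|$ gives the same for $\Sigma_2$. Thus
$$v^*\mathcal Rv'\approx v^*(\mathbb E_0\mathcal R)v'.\tag{C.1}$$
In particular, $\mathsf a_j\approx0$ and $\mathsf b_{j-1}\approx0$ for $1\le j<f$. By (B.1), $\mathcal R_{jj}-\mathcal R_{j-1,j-1}=\mathsf a_j\mathsf a_j^*-\mathsf b_{j-1}\mathsf b_{j-1}^*$. Hence $\pi_j=\pi_0+O_*(1/M)$ for $j<f$.

Put $\Delta=\mathcal G-I$. Its entries are $O_*(M^{-1/2})$ by (T1). The identity $\mathcal R=I-\Delta+\Delta\mathcal R\Delta$ gives $\pi_0=1+O_*(m/M)$. Also $\pi_0\asymp1$, by (A.2) and $\mathcal R_{00}\succcurlyeq\mathcal G_{00}^{-1}$.

Let $\mathfrak c$ index the first $d$ channels at lags below $f$, and let $v,v'$ be coordinate vectors in $\mathfrak c$. Repeat the proof of Lemma 3 for $v^*(\mathcal R+\mathcal G)v'$. The leading terms of the gradient cancel, leaving
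$$O_*(M^{-1/2})\big(|g-v|+|g'-v'|\big)=O_*(\sqrt m/M),$$
because $g-v=-\mathcal R\Delta v$. The second derivatives in that proof are unchanged, and now $\Sigma_2=O_*(1/M)$. Hence $\mathcal R_{\mathfrak{cc}}=\pi_0I-\Delta_{\mathfrak{cc}}+O_*(\sqrt m/M)$. Inverting gives
$$(\mathcal R_{\mathfrak{cc}})^{-1}=\pi_0^{-1}I+\Delta_{\mathfrak{cc}}+O_*(\sqrt m/M).\tag{C.2}$$

*Step 2 (Regression on past innovations).* Set $\tau=1$. Let $\Pi_q^w$ project onto the rows of $[w]_{-1},\dots,[w]_{-q}$. After a time shift, the coordinates $\mathfrak c$ represent $V_f$. By the Schur complement formula,
$$(\mathcal R_{\mathfrak{cc}})^{-1}=V_f(I-\Pi_q^w)V_f^\top/M+O_*(M^{-10}).$$
The $m$ deleted times contribute $(m/M)I+O_*(\sqrt m/M)$ to $\mathcal G_{\mathfrak{cc}}$. Subtracting this and (C.2) from $\mathcal G_{\mathfrak{cc}}$ gives
$$\langle V_f\Pi_q^w,V_f\Pi_q^w\rangle=\Big(1-\frac M{N\pi_0}\Big)I+O_*(\sqrt q/N).\tag{C.3}$$

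Define $\omega=(dN)^{-1}\mathbb E\|[w]_0\Pi_p^w\|_F^2$. Taking expectations in (C.3) with $q=p$ shows that $\omega$ can replace the scalar there. It also gives $\omega\le1-c$ and $\omega=O_*(p/N)$.

For the lower bound, let $a$ be one row of $[w]_0$, let $Z$ stack the $p$ lags of $w$, and put $v=\langle a,Z\rangle$. For every real $t$,
$$\|a\Pi_p^w\|_N^2\ge2t|v|^2-t^2\|vZ\|_N^2 .$$
The $dp$ entries of $v$ are centered and uncorrelated, with variance $1/N$. The row $vZ$ is part of the convolution of $v$ with at most $2N$ samples of $w$. Parseval's identity, Cauchy–Schwarz and (T1) give $\mathbb E\|vZ\|_N^2\lesssim p/N$. A small constant $t$ then yields $\omega\ge cp/N$.

*Step 3 (Stability).* Let $b^w_{i,q}$ be the coefficients of $[w]_i\Pi_q^w$. These coefficients, together with those of the dummies, are the entries of $-(\mathcal R_{\mathfrak{cc}})^{-1}\mathcal R_{\mathfrak c,\mathfrak c^{\mathrm c}}$. By (C.1), every deterministic unit functional of them is $\approx0$. We deduce that each of the following operations changes the coefficients and the fitted values by $O_*(N^{-1/2})$.

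(a) *Dropping the oldest or the newest lag.* The fitted values change by the dropped coefficient times a residual of norm $O_*(1)$. The bound $\mathcal R=O_*(1)$ transfers this estimate to the coefficients.

(b) *Adding the time $N+1$ or the time $0$ to the sample.* The prediction error at a deleted time is $\sqrt M$ times its dummy coefficient, and so is $O_*(1)$. At time $N+1$, the periodic data are the true data. At time $0$, they differ only in the oldest lag, which changes the prediction by $O_*(1)$. The recursive least-squares formula then gives a coefficient change of $O_*(\sqrt q/N)$.

By (b), applied twice, $b^w_{i,q}$ is within $O_*(N^{-1/2})$ of the filter fitted on the times $2,\dots,N+1$. The output of that filter is the projection of $[w]_{i+1}$ onto $[w]_0,\dots,[w]_{1-q}$. By (a), applied twice, this projection is $\approx[w]_{i+1}\Pi_q^w$. This proves Theorem 1 with $w$ in place of $z$.

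*Step 4 (Regression on past data).* We have $z=\Psi w$, where $\Psi$ and its causal inverse have exponentially decaying coefficients. Put $l=\lfloor\frac14\beta\log N\rfloor$. For large $\beta$, truncating either filter after $l$ lags changes the data matrices by $O_*(N^{-20})$.

Convolution with $\Psi$ is bounded and boundedly invertible on $\ell^2$. Lemma 2 with $p+l$ lags therefore gives the bounds on $Z_p$ in part 1. The truncations then give
$$\|\Pi(I-\Pi^w_{p+l})\|+\|\Pi^w_{p-l}(I-\Pi)\|=O_*(N^{-10}).$$
Up to this error, both $\Pi$ and $\Pi_p^w$ lie between the nested projectors $\Pi^w_{p-l}$ and $\Pi^w_{p+l}$. By (a), $V_f(\Pi^w_{p+l}-\Pi^w_{p-l})\approx0$. Consequently,
$$V_f\Pi\approx V_f\Pi_p^w,\qquad V_f(\Pi-\Pi_p^w)V_f^\top/N=O_*(1/N).$$
The second relation proves part 2. The first relation and Lemma 2 give $b_i*\Psi\approx b^w_{i,p}$ in $\ell^2$. The remaining claims now follow from Step 3. ∎

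## Appendix D. Weighted Singular Value Decomposition

Write $U_f=U^\circ+\Phi_fR_f$. Here $U^\circ$ is the part generated by past values of $r$, and $\Phi_f$ is lower triangular block Toeplitz. The matrices $\Phi_f^{\pm1}$, $H_f^{\pm1}$, $\Gamma_f$ and $\Gamma_{f-1}^\dagger$ are bounded uniformly in $f$.

By exponential decay, $X\Pi^\perp$ and $U^\circ\Pi^\perp$ are $O_*(N^{-10})$. By (T1), the sample covariances of $X,U^\circ,V_f$ are $\approx$ their means. In particular, $X$ and $U^\circ$ have inner products $\approx0$ with both $V_f$ and $V_f\Pi$.

### A. Proof of Lemma 1

For both regression methods, the normal equations give $\hat{\mathcal H}Z_p=(Y_f-\hat G_fU_f)\Pi$. The $i$th block row of $\hat G_f$ is obtained by regressing $[y]_i\Pi^\perp$ on the retained rows of $U_f\Pi^\perp$. Theorem 1 gives $\langle V_f\Pi^\perp,V_f\Pi^\perp\rangle\approx(1-\omega)I$, so $\hat G_f\approx G_f$.

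Write $\eta=b^eZ_p$. By (1) and part 1 of Theorem 1,
$$\hat{\mathcal H}\approx\Gamma_fL_p+H_fb^e.$$
Multiply by $Z_p$, by $Z_p^+$ and by coordinate vectors, and use parts 1 and 3 of Theorem 1. ∎

### B. Proof of Theorem 2

Put $\hat{\mathcal M}=\hat{\mathcal H}W_2W_2^\top\hat{\mathcal H}^\top$. For the three choices in (3), $\hat{\mathcal M}$ is the sample Gram matrix of $\hat{\mathcal H}Z_p$ multiplied on the right by $I$, $\Pi_U^\perp$ and $\Pi_U^\perp\Pi$, respectively.

Let $\Xi$ be the population coefficient of $x_k$ on the future inputs. Then
$$\eta\Pi_U^\perp\approx\eta,\qquad X\Pi_U^\perp\approx(X-\Xi U^\circ)-\Xi\Phi_fR_f .$$
Let $P_1$ and $P_2$ be the population covariances of the last two terms, so that $P_u=P_1+P_2$. Lemma 1 and Theorem 1 give
$$\hat{\mathcal M}\approx\mathcal M:=\Gamma_fP_*\Gamma_f^\top+\omega\Omega,\qquad\langle Y_f\Pi_U^\perp,Y_f\rangle\approx\mathcal T.\tag{D.1}$$
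Here $P_*$ equals $\mathbb Ex_kx_k^\top$, $P_u$ and $P_1+\omega P_2$ in the three cases. In each case, $P_*-\omega P_u\succcurlyeq(1-\omega)P_1$.

We next check that $P_1\succcurlyeq cI$. The input spectrum is bounded below, so controllability gives
$$v^\top P_uv\gtrsim\sum_{j\ge0}|v^\top A^j[B\ K]|^2\gtrsim|v|^2.$$
Put $t=v^\top\Xi$. The row $v^\top(X-\Xi U_f)$ is uncorrelated with $tU_f$, which gives $|t\Phi_f|^2\lesssim(v^\top P_1v)^{1/2}|t|$. Hence $P_2\preccurlyeq\bar cP_1$, and $P_1\succcurlyeq cI$ follows.

As in the many-instrument argument of [12], we now write
$$\mathcal T^{-1/2}\mathcal M\mathcal T^{-1/2}=\omega I+\mathcal T^{-1/2}\Gamma_f(P_*-\omega P_u)\Gamma_f^\top\mathcal T^{-1/2}.$$
The last term is positive semidefinite, has the same range as $\mathcal T^{-1/2}\Gamma_f$, and has $n_x$ eigenvalues at least $c$. The Davis–Kahan theorem gives $\hat\Gamma_f\approx\Gamma_f$ in the stated basis. Weyl's inequality with $P_*=P_u$ gives the singular values. ∎

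## Appendix E. Bounds on System Matrices

### A. Proof of Theorem 3

Theorem 2 gives $\hat C\approx C$ and $\hat A\approx A$. Equation (2) and the last claim of Lemma 1 give $\hat B\approx B$. A union bound covers the at most $N^2$ pairs of horizons.

For (4), fix $f$. Let $\Pi_0$ project onto $[z]_{-2},\dots,[z]_{-p}$, and let $V$ stack $[w]_{-1},\dots,[w]_{f-1}$. Let $F$ stack $[x]_{-1}$ and the parts of $[u]_{-1},\dots,[u]_{f-1}$ generated by $[r]_{-2},[r]_{-3},\dots$. Then $Y_f$, $U_f$ and $[z]_{-1}$ are fixed linear combinations of $F$ and $V$. Also $F\Pi_0=F+O_*(N^{-10})$.

Let $\hat\Sigma$ be the sample Gram matrix of $(F;V)$ and $\Sigma$ its mean. Neither depends on $p$. Up to $O_*(N^{-10})$, all inner products among $F,V,F\Pi_0,V\Pi_0$ are determined by $\hat\Sigma$ and $\hat\Omega=\langle V\Pi_0,V\Pi_0\rangle$.

The projector $\Pi$ is the sum of $\Pi_0$ and the projector onto $[z]_{-1}\Pi_0^\perp$. The block of $\hat{\mathcal H}$ multiplying $[z]_{-1}$ is obtained by regressing $\hat{\mathcal H}Z_p$ on $[z]_{-1}\Pi_0^\perp$. Thus this block, $\hat G_f$, $\hat{\mathcal M}$ and $W_1^2$ are rational functions of those inner products. Therefore
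$$\hat\theta_p=\mathfrak F(\hat\Sigma,\hat\Omega)+O_*(N^{-10})$$
for a map $\mathfrak F$ independent of $p$ and $N$.

The invertibility and gap bounds in Appendix D make $\mathfrak F$ smooth near the compact segment $\{(\Sigma,tI):0\le t\le1-c\}$. On this segment, the calculations of Appendix D hold without error, and $\eta\Pi_0^\perp=0$. Hence $\mathfrak F(\Sigma,tI)=\theta$, and Taylor's formula gives
$$\|\mathfrak F(\hat\Sigma,tI)-\mathfrak F(\hat\Sigma,0)\|\lesssim t\|\hat\Sigma-\Sigma\|.$$
By Theorem 1 with horizons $p-1$ and $f+1$, we have $\hat\Omega=tI+O_*(\sqrt p/N)$ for some $t\le1-c$ with $t=O_*(p/N)$. Since $\hat\Sigma\approx\Sigma$ and $p\le N$,
$$\hat\theta_p=\mathfrak F(\hat\Sigma,0)+O_*(\sqrt p/N).$$
Comparing the horizons $p$ and $p_0$ proves (4). ∎

### B. Proof of Theorem 4

The predictor form of the model shows that $H_f^{-1}\Gamma_f$ stacks $O_0,\dots,O_{f-1}$. Hence $Q=\Gamma_f^\top\Omega^{-1}\Gamma_f$. The matrices $\mathcal T^{-1}\Gamma_f$ and $\Omega^{-1}\Gamma_f$ have the same range, so the left inverse in (2) is $\approx Q^{-1}\Gamma_f^\top\Omega^{-1}$. Lemma 1 gives $\hat X\approx X+\tilde X$ and $\hat X^+\approx[x]_1+\tilde X^+$, where
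$$\tilde X=Q^{-1}\sum_{i<f}O_i^\top\eta_i,\qquad\tilde X^+=Q^{-1}\sum_{i<f}O_i^\top\eta_{i+1}.$$

The matrices $\tilde X$, $\tilde X^+$ and $[e]_0$ have inner products $\approx0$ with $X$ and $[u]_0$. Theorem 1 with future horizon $f+1$ gives
$$\langle\tilde X,\tilde X\rangle\approx\omega Q^{-1},\qquad\langle\Sigma_e^{1/2}[e]_0,\tilde X\rangle\approx\omega CQ^{-1},$$
$$\langle\tilde X^+,\tilde X\rangle\approx\omega A_KQ^{-1}-\omega Q^{-1}O_{f-1}^\top O_fQ^{-1}.$$
The first line gives $\langle[y]_0-C\hat X,\hat X\rangle\approx0$, so $\hat C\approx C$. Next,
$$\hat X^+-A\hat X-B[u]_0\approx K\Sigma_e^{1/2}[e]_0+\tilde X^+-A\tilde X .$$
Its inner product with $[u]_0$ is $\approx0$. Since $KC+A_K-A=0$, its inner product with $\hat X$ is $\approx-\omega Q^{-1}O_{f-1}^\top O_fQ^{-1}$. The regressor Gram matrix is $\approx\Sigma_{xu}+\omega\,\mathrm{diag}(Q^{-1},0)\succcurlyeq cI$. The normal equations give the result. ∎

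### C. Proof of Theorem 5

The projector $\hat{\mathcal P}$ commutes with $W_1\hat{\mathcal M}W_1$, so
$$\|(I-\mathcal P)W_1\hat{\mathcal M}W_1\mathcal P\|\le2\|W_1\hat{\mathcal M}W_1\|\,\|\hat{\mathcal P}-\mathcal P\|.$$
By (D.1), the left side is $\approx\omega\Delta_W$. Since $\omega\ge cp/N$, part 1 follows.

For part 2, put $\sigma=\Sigma_e^{1/2}$. All entries of $\mathcal M$ are positive for $0\le\omega\le1-c$. By the Perron theorem and compactness, its top eigenvalue $\lambda_1$ is uniformly separated from the others, and its unit eigenvector $g$ has entries at least $c$. We may thus take $\hat\Gamma_f\approx g$. Put $v=H_f^\top g$, so that
$$v_i=\sigma\Big(g_i+K\sum_{j>i}A^{j-i-1}g_j\Big)\ge c .$$

The eigenvalue equation reads $\lambda_1g=P_*(g^\top\Gamma_f)\Gamma_f+\omega H_fv$. Subtracting $A$ times row $i$ from row $i+1$ gives
$$\lambda_1(g_{i+1}-Ag_i)=\omega\sigma\big(v_{i+1}+(K-A)v_i\big)\ge c\omega .$$
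For the MOESP type realization, therefore,
$$\hat A-A\approx\frac{\sum_{i<f-1}g_i(g_{i+1}-Ag_i)}{\sum_{i<f-1}g_i^2}\ge c\omega .$$

For the CVA type realization, $\hat X\approx(g^\top\Gamma_f)X+\sum_iv_i\eta_i$. Extend the formula for $v_i$ to $i=-1$ by setting $g_{-1}=0$. As in the proof of Theorem 4, the row $\hat X^+-A\hat X-(g^\top\Gamma_f)B[u]_0$ has inner product $\approx0$ with $[u]_0$. Its inner product with $\hat X$ is
$$\approx\omega\sum_{i=0}^{f-1}v_i(v_{i-1}-Av_i)=\omega\sigma\sum_{i=0}^{f-1}v_i\big(g_{i-1}+(K-A)g_i\big)\ge c\omega .$$
To obtain $\hat A-A$, divide by the residual variance of $\hat X$ given $[u]_0$, which is bounded above and below. ∎

## Appendix F. Technical Lemmas

Let $P$ be a polynomial of degree at most two in a standard Gaussian vector, and let $T$ be a smooth function of that vector.

**(T1)** Hypercontractivity [21]: for $q\ge2$, $\|P\|_{L^q}\le\bar c_q\|P\|_{L^2}$. In particular, $P=O_*(\|P\|_{L^2})$.

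**(T2)** Anti-concentration [22]: $\mathbb P(|P|\le t\|P\|_{L^2})\le\bar c\sqrt t$ for $P\ne0$. Hence $\mathbb E|P|^{-1/4}\lesssim\|P\|_{L^2}^{-1/4}$. For complex $P$, apply this to whichever of the real and imaginary parts has the larger $L^2$ norm.

**(T3)** Gaussian Poincaré inequality [23]: $\|T-\mathbb ET\|_{L^q}\le\bar c_q\big\||\nabla T|\big\|_{L^q}$.

**(T4)** Hyperbolic CS decomposition: if $\Theta J\Theta^*=J$, then, up to block diagonal unitary factors on both sides,
$$\Theta=\begin{bmatrix}\cosh\mathcal D&\sinh\mathcal D\\\sinh\mathcal D&\cosh\mathcal D\end{bmatrix}$$
with $\mathcal D\succcurlyeq0$ diagonal. In particular, the upper left block of $\Theta$ has norm $\cosh\log\|\Theta\|$.

The constants in (T1)–(T3) do not depend on the dimension.
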